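# CONE: Complete Embeddings for Nodes of Connected Graphs via Local Minima of a Neighborhood Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a graph can be embedded by asking each vector to be close, in least squares, to a shared set function of the neighboring vectors. The PINE framework of Gui et al. shows how to approximate such set functions, but leaves open what the resulting vectors can say about the graph. With its bounded networks, some optimal embedding is always no finer than color refinement. We prove that the loss itself has no such limit. We construct one explicit smooth set function in dimension nine, named **CONE**, with two properties. 1) On every connected graph and at *every local minimizer* of the loss, the vector of any single node determines the whole graph and the position of that node, up to isomorphism. No identifiers, random features or size information are supplied. 2) Given a size bound, perturbed gradient descent in exact arithmetic finds, with high probability and in polynomially many steps, an embedding that can be decoded in polynomial time. CONE contains one sum over pairs of neighbors, and its decoder reads polynomially many digits. For connected graphs with at most $n$ nodes, we obtain both properties at inverse polynomial precision, using mean aggregation of a one-hidden-layer sine network of dimension $O(n^4)$ with a linear skip connection. The results cover homogeneous and heterogeneous graphs. The set function is fixed throughout, and only the embeddings are optimized.

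## 1 Introduction

Node embedding assigns a vector to each node of a graph, so that tasks such as node classification and link prediction can be solved from the vectors alone. An embedding is useful for a task only if it keeps the structure on which the task depends.

Most methods decide in advance what is kept. Random walk methods fix a context window [2]. Message passing networks fix a depth, and they cannot separate nodes that color refinement, the one-dimensional Weisfeiler–Leman test, does not separate [3, 4]. Gui et al. [1] proposed PINE to avoid such choices. They treat the vectors $x_v$ as free variables and minimize an objective whose unsupervised part is, up to a constant factor,

$$L_G(x)=\sum_{v\in V}\big\|x_v-f(X_1^v,\dots,X_K^v)\big\|^2. \tag{1}$$

The columns of $X_k^v$ are the vectors of the type-$k$ neighbors of $v$. Their goal is a universal embedding that captures dependence at any distance. Their theorem, however, concerns the approximation of $f$ on one neighborhood, and says nothing about the minimizers of (1).

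There are reasons to expect little from these minimizers. Each term of (1) sees one hop, the nodes are anonymous, and a critical point on a graph lifts to a critical point on each of its covers. The loss is also nonconvex, so an informative minimizer might be hard to find. We are led to ask: *can a single set function force every local minimizer of (1), on every connected graph, to keep all structural information?*

We answer yes by constructing a **CO**mplete **N**ode **E**mbedding function (CONE). We show that:

- one smooth $f$ in dimension nine makes each vector of each local minimizer determine the rooted graph, for connected graphs of all sizes and degrees (Theorem 3.2);
- given a size bound, perturbed gradient descent in exact arithmetic reaches an efficiently decodable embedding in polynomially many steps, with high probability (Theorem 3.3);
- for connected graphs of bounded size, a polynomial-size sine network with a linear skip connection suffices, at inverse polynomial precision (Theorem 3.4). No bounded $f$ can do the same (Proposition 4.1).

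The main idea is to make the equations $x_v=f(X_1^v,\dots,X_K^v)$ unsolvable on purpose. The least squares error of an unsolvable Poisson equation is the square of a sum over the whole graph. A one-hop loss can therefore impose global constraints, and we choose constraints under which ambiguous critical points are saddles.

**Notations:**

- A *graph* $G=(V,\mathcal E)$ is finite, simple and connected, with $|V|\ge2$. Each node has a type $\kappa_v\in\{1,\dots,K\}$, and isomorphisms preserve types. The number $K$ is fixed, and constants may depend on it.
- $\mathcal N(v)$ is the set of neighbors of $v$, $N_v$ is its size, and $\mathbf N=(N_v)_{v\in V}$. We put $S_k=\sum_vN_v^k$ and $D=S_2$.
- $\langle\cdot\rangle$ is the mean over the neighbors of a node, and $P$ is the matrix with $(Pz)_v=N_v^{-1}\sum_{u\in\mathcal N(v)}z_u$.
- $n$ is an upper bound on $|V|$. Unmarked vector norms are Euclidean.

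## 2 Related Work

We group earlier work by how an embedding is defined and how symmetry is broken.

**Self-Consistent Embeddings:** DRNE [8] and PINE [1] fit free vectors to an aggregate of their neighbors. Equilibrium networks usually enforce a unique solution, through contraction or a convex energy [5, 6, 7]. In the contractive model, nodes with equal unfolding trees receive equal outputs [5]. Liu [9] gives up uniqueness of equilibria in order to represent set-valued maps. Our question is what *all* local minimizers of one fixed loss must contain.

**Identifiers and Random Features:** Identifiers make sufficiently deep and wide message passing networks universal [10, 11]. Random features do so with high probability on graphs of bounded size [12], but uniformly Lipschitz networks with random features are not universal across sizes [14]. The closest size-uniform result is that of Rosenbluth and Grohe [13]. Their recurrent networks with random features emulate every graph algorithm on connected graphs, with polynomial overhead. They receive the number of nodes as input and may return a null answer. Theorem 3.2 needs no size information and has no exceptional event. On the other hand, their model is a finite ReLU network, whereas the function in Theorem 3.2 is not.

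**Symmetry Breaking and Landscapes:** The obstruction from covers is due to Angluin [15]. Colorings that separate nodes at distance two are a standard resource in anonymous networks [16], as is naming nodes by their paths to a leader. Our leader election resembles the instability of multi-spike states in shadow systems [17]. Our repulsion energies are in the spirit of the frame potential [18] and of strict saddle objectives [19]. We use the convergence theorem of Jin et al. [20] as a black box.

**Set functions:** Sum decompositions were developed in [21] and extended to several node types in [1]. Bravo et al. [22] use transcendental parameters to store color refinement in a single real number. We use that device to store the entire graph. We read it back by lattice reduction, following the method of Kannan, Lenstra and Lovász [23].

## 3 The Proposed CONE Framework

We first define completeness. We then give the function that works for all sizes, followed by the network for bounded sizes. The proofs are in Appendix A.

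### 3.1 Complete set functions

A *set function* of dimension $d$ assigns a vector in $\mathbb R^d$ to each tuple $(X_1,\dots,X_K)$ of matrices with $d$ rows and $N\ge1$ columns in total. As in [1], it is partial permutation invariant: permuting the columns within a matrix does not change its value. We require it to be $C^\infty$ for each choice of the matrix sizes. In (1) it sees neither the vector nor the type of the center node.

A point $x$ is *$\varepsilon$-stable* for a function $L$ if $\|\nabla L(x)\|\le\varepsilon$ and $\nabla^2L(x)\succeq-\varepsilon I$. It is *stable* if this holds with $\varepsilon=0$. Every local minimizer is stable.

**Definition 3.1** *[Complete set function].* A set function is *complete* on a class of graphs if, for all $G,G'$ in the class:

1. $L_G$ attains its minimum;
2. whenever $x$ and $x'$ are stable for $L_G$ and $L_{G'}$, and $x_v=x'_{v'}$, some isomorphism $G\to G'$ maps $v$ to $v'$.

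Different local minimizers may have different losses. The definition asks that none of them lose information.

### 3.2 CONE: one set function for all connected graphs

Fix a smooth step $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\chi(t)=\sigma(3-|t|)$. Let $\rho$ and $W$ be the convex functions with value and slope zero at the origin and

$$\rho''(t)=\chi(t),\qquad W''(t)=\sum_{j\in\mathbb Z}\chi\big(8(1+j^2)(t-j)\big).$$

Then $\rho$ is even and $|\rho'|,|W'|\le3$, since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$. Define a mass, a flag and a smooth staircase by

$$m(a)=a^2+a^4,\qquad \lambda(a)=\sigma(16a^2-1),$$

$$r(q)=j-1+\sigma\big(8(1+j^2)(q-j)\big)\quad\text{for } j\in\mathbb Z,\ |q-j|\le\tfrac12.$$

Finally, let $E_i=2^{2^i}$ and define six constants in $(0,\frac12)$:

$$\theta_j=\sum_{i\ge1,\ i\equiv j\ (\mathrm{mod}\ 6)}2^{-E_i},\qquad j=1,\dots,6.$$

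Write a vector in $\mathbb R^9$ as $(a,q,s,t,h,b,c,y,w)$. From a neighbor of type $\kappa$ that holds this vector, compute

$$\ell=\lambda(a)+2\kappa+2K(3r(q)+1)^2,\quad \hat h=\lambda(a)+\theta_1h,\quad \omega=\theta_3+\hat h^2\theta_2^{\ell},\quad \hat c=\ell+\theta_4c.$$

On a neighborhood of size $N$, the function CONE has the components

$$
\begin{aligned}
f^a&=f^q=0,\\
f^s&=\langle s\rangle+\langle m(a)\rangle-N,\\
f^t&=\langle t\rangle+120N^5-\langle W(q)\rangle-\frac1N\sum_{\{u,u'\}}\rho(q_u-q_{u'}),\\
f^h&=\langle\hat h\rangle,\qquad f^b=\langle\lambda(a)m(a)+\theta_1b\rangle,\qquad f^c=\langle\omega\hat c\rangle/\langle\omega\rangle,\\
f^y&=\Big\langle\frac1{\theta_5+\hat c^2}\Big\rangle,\qquad f^w=\Big\langle\frac{y}{\theta_6+\hat c^2}+\frac w2\Big\rangle.
\end{aligned}\tag{2}
$$

The sum in $f^t$ runs over unordered pairs of distinct neighbors.

The coordinates $(a,s)$ elect a leader, and $(q,t)$ give distinct colors to the neighbors of each node. Then $(h,c)$ name the nodes, $(y,w)$ record the edges, and $b$ reveals a bound on the size.

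**Theorem 3.2** **[Completeness theorem].** *CONE is complete on the class of all connected graphs with at least two nodes. Moreover, let $\tau(G,v)$ be any real function of rooted graphs that is invariant under isomorphism. Then there is a smooth readout $\mathrm{out}_\tau$ on the half-space $\{h>0\}\subset\mathbb R^9$ such that*

$$\mathrm{out}_\tau(x_v)=\tau(G,v)$$

*for every such graph $G$, every stable point $x$ of $L_G$, and every node $v$.*

Thus one embedding serves all tasks. Although the minimizer is not unique, the prediction does not depend on which minimizer is found.

On graphs of maximum degree at most $\Delta$ and of any size, CONE has exactly the form

$$\mathbf h\Big(\sum\mathbf g_1(x_u),\dots,\sum\mathbf g_K(x_u)\Big)$$

of [1], with smooth $\mathbf h$ and smooth $\mathbf g_k:\mathbb R^9\to\mathbb R^{\Delta+9}$. Indeed, apart from the sum over pairs, (2) depends on nine sums over the neighbors, one of which is $N$. The sum over pairs is a smooth symmetric function of $N$ real numbers. By Glaeser's theorem [26], any such function is a smooth function of their first $N$ power sums.

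The next theorem shows that the information can be found and read efficiently.

**Theorem 3.3.** *Let $f$ be CONE, and let $n\ge2$ and $\delta\in(0,\frac12)$. There is a schedule of perturbed gradient descent started at $0$, followed by plain gradient steps, with the following property. On every connected graph with $2\le|V|\le n$, with probability at least $1-\delta$, it stops after $\mathrm{poly}(n,\log\frac1\delta)$ steps in exact arithmetic at a point $x$ from which every node can be decoded. That is, a deterministic algorithm, given $n$ and $\mathrm{poly}(n)$ binary digits of $x_v$, outputs a copy of $(G,v)$ in time $\mathrm{poly}(n)$.*

The bound $n$ enters only the schedule and the decoder.

### 3.3 A one-hidden-layer network for graphs of bounded size

If the dimension may grow with $n$, we need neither the sum over pairs nor high precision. Put

$$J=4n^2,\quad J'=100J,\quad \alpha_j=\frac{\sqrt{2n^3(1-j/J)}}{j},\quad \beta=1-\frac1{100n^5},\quad \xi=\frac1{10n}.$$

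We use one real coordinate $q$ and three families of complex coordinates, each coordinate counting as two real ones:

- $z_j$ for $1\le j<J$;
- $y_l$ for $|l|<J'$;
- $w_{kjl}$ for $1\le k\le K$ and $|j|,|l|<J'$.

With $\operatorname{Sin}y=\sin\operatorname{Re}y+\mathrm i\sin\operatorname{Im}y$, define

$$
\begin{aligned}
f^q&=0,\qquad f^{z_j}=\big\langle z_j+\alpha_je^{\mathrm ijq}\big\rangle,\qquad f^{y_l}=\big\langle\xi e^{\mathrm ilq}\big\rangle,\\
f^{w_{kjl}}&=\big\langle\beta w_{kjl}+(1-\beta)\xi^{-1}\mathbf 1[\kappa=k]\,e^{\mathrm ijq}\operatorname{Sin}y_l\big\rangle.
\end{aligned}\tag{3}
$$

A product of two sinusoids is a sum of two sinusoids. Hence (3) is the mean over the neighbors of a network

$$\mathbf g_\kappa(x)=\mathbf Sx+\mathbf C_\kappa\sin(\mathbf Ax+\mathbf b),$$

with diagonal $\mathbf S$, polynomially bounded weights, and dimension and width $O(n^4)$.

**Theorem 3.4.** *The network (3) is complete on connected graphs with $2\le|V|\le n$. There are $\varepsilon=1/\mathrm{poly}(n)$ and a polynomial-time decoder that, on these graphs, recovers $(G,v)$ from any rational vector within $\varepsilon$ of $x_v$. This holds for every stable $x$, and for every $\varepsilon$-stable $x$ with $L_G(x)\le L_G(0)$. Perturbed gradient descent from $0$ finds a point of the latter kind in $\mathrm{poly}(n,\log\frac1\delta)$ steps in exact arithmetic, with probability at least $1-\delta$.*

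## 4 Ablation Study

We report no experiments. Instead, we prove that the main features of the constructions cannot be removed.

**Proposition 4.1.** *Let $f$ be a set function of any dimension.*

1. *If $f$ is bounded, any two graphs have zero-loss embeddings that agree on all pairs of nodes not separated by color refinement.*
2. *Give all nodes of the cycles $C_3$ and $C_6$ the same type. Every critical point of $L_{C_3}$ lifts to a critical point of $L_{C_6}$. If $\min L_{C_3}=0$, or if $L_{C_6}$ is convex, then $f$ is not complete on $\{C_3,C_6\}$.*

*Proof.* (1) On the disjoint union of the two graphs, consider the embeddings that are constant on the final classes of color refinement. The map $x\mapsto(f(X_1^v,\dots,X_K^v))_v$ sends this linear space continuously into a bounded subset of itself. Brouwer's theorem gives a fixed point.

(2) Lifts are exactly the embeddings fixed by the half-turn of $C_6$, and lifting doubles the loss. At the lift of a critical point, the gradient is therefore orthogonal to the space of lifts. By symmetry it also lies in that space, so it vanishes. Under either extra hypothesis, the lift of a minimizer is a minimizer. ∎

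Part 1 applies to the two-layer squashing networks of [1], and to (3) with its skip connection deleted. Part 2 shows that positive loss and nonconvexity are both necessary. It also shows that "stable" cannot be replaced by "critical" in Definition 3.1.

Connectedness is necessary too, since two copies of a minimizer on $G$ form a minimizer on two disjoint copies of $G$. Finally, there are $2^{\Omega(n^2)}$ non-isomorphic connected graphs on $n$ nodes, so a decoder must read $\Omega(n^2)$ bits. Constant dimension therefore forces polynomially many digits per coordinate, as in Theorem 3.3. Logarithmically many digits force polynomial dimension, as in Theorem 3.4.

## 5 Conclusion and Future Work

The neighborhood loss of PINE can retain the full structure of a connected graph. For one fixed set function in dimension nine, it does so at every node of every local minimizer. Given a size bound, a decodable embedding can be found with polynomially many gradient steps.

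Two questions remain open. We do not know whether a sum decomposition of constant latent dimension can be complete when the degrees are unbounded. We have also not addressed whether joint training of the embeddings and the set function, with a supervised term, discovers a complete function.

## Appendix A: Complete Set Functions

We fix a graph and write $L=L_G$. A coordinate name without a node index denotes the vector of its values over $V$.

### A.1 Definitions: Triangular Set Functions and the Reduced Loss

**Definition A.1** *[Triangular set function].* A set function is *triangular* if each of its coordinates is of one of three kinds.

- A *free* coordinate has component $0$ in $f$. We write $p$ for all the free coordinates together.
- A *pooling* coordinate $z$ has component $Pz+\varphi^z(p)$.
- The *passive* coordinates are arranged in stages. A passive coordinate $y$ has component $Q^yy+\psi^y$. The matrix $Q^y$ and the vector $\psi^y$ are smooth functions of $p$ and of the earlier stages, and $\|Q^y\|_{\infty\to\infty}<1$.

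Its *reduced loss* is

$$R(p)=\|p\|^2+\frac1D\sum_z\big(\mathbf N\cdot\varphi^z(p)\big)^2.$$

In (2), $a,q$ are free, $s,t$ are pooling, and $h,b,c,y,w$ form five stages with $\|Q^y\|_{\infty\to\infty}\le\frac12$. In (3), $q$ is free and the $z_j$ are pooling. The $y_l$ and the $w_{kjl}$ form two stages with $\|Q^y\|_{\infty\to\infty}\le\beta$.

Let $\Pi$ be the orthogonal projection onto $\mathbf N^\perp$. Let $e$ collect the vectors $(I-P)z-\Pi\varphi^z\in\mathbf N^\perp$ and the passive residuals $(I-Q^y)y-\psi^y$. Let $\bar z$ collect the sums $\sum_vz_v$ of the pooling coordinates.

**Lemma A.2** *[Global pooling by least squares].* *The map $\Phi(x)=(p,e,\bar z)$ is a diffeomorphism between Euclidean spaces, and*

$$L(x)=R(p)+\|e\|^2.$$

*Hence $L$ attains its minimum. A point $x$ is stable if and only if $e=0$ and $p$ is stable for $R$.*

*Proof.* Since $G$ is connected, the kernel of $I-P$ consists of the constant vectors. Since $\mathbf N^\top P=\mathbf N^\top$, its range is $\mathbf N^\perp$. So $(p,e,\bar z)$ determines the pooling coordinates uniquely and smoothly. It determines the passive coordinates stage by stage, because each $I-Q^y$ is invertible. By orthogonality,

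$$\|(I-P)z-\varphi^z\|^2=\|(I-P)z-\Pi\varphi^z\|^2+(\mathbf N\cdot\varphi^z)^2/D,$$

which gives the identity. The minimum exists because $R(p)\ge\|p\|^2$. Finally, diffeomorphisms preserve stability. ∎

We will use the following inequality twice. If $\min z\le0\le\max z$, then Cauchy–Schwarz along a path between the two extreme nodes gives

$$z^\top\operatorname{diag}(\mathbf N)(I-P)z=\sum_{uv\in\mathcal E}(z_u-z_v)^2\ge\|z\|_\infty^2/n. \tag{4}$$

**Lemma A.3** *[Polynomial bounds].* *Let $f$ be (2) or (3), and let $|V|\le n$.*

1. *The derivatives of $L$ up to order three are bounded by $\mathrm{poly}(n)$ within distance $1$ of the set $\{L\le L(0)+3\}$.*
2. *If $x$ is $\varepsilon$-stable and $L(x)\le L(0)$, then $\|e\|\le\mathrm{poly}(n)\,\varepsilon$, and $p$ is $\mathrm{poly}(n)\,\varepsilon$-stable for $R$.*

*Proof.* We first check that, on a ball of radius $\varrho$ about the origin, $L$, $\Phi$, $\Phi^{-1}$ and their derivatives up to order three are bounded by $\mathrm{poly}(n,\varrho)$.

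For $L$ and $\Phi$ this follows from the formulas. The functions $m,\lambda,r,\rho,W$ and their derivatives grow at most polynomially. Also $\ell\ge0$, and every denominator in (2) is at least $\min_j\theta_j$.

The map $\Phi^{-1}$ is computed in a bounded number of rounds of linear solves. For passive coordinates, $\|(I-Q^y)^{-1}\|_{\infty\to\infty}\le100n^5$. For pooling coordinates, (4) gives $\|(I-P)z\|\ge\|z\|/n^3$ when $\sum_vz_v=0$. So the bounds hold for $\Phi^{-1}$ as well.

Adding a constant to a pooling coordinate changes none of $L$, $p$ and $e$, so we may assume $\bar z=0$. On the set in part 1 we then have $\|\Phi(x)\|^2\le L(x)\le\mathrm{poly}(n)$, and hence $\|x\|\le\mathrm{poly}(n)$. This proves part 1.

Let $\mathcal J$ be the Jacobian of $\Phi^{-1}$. The gradient of $L\circ\Phi^{-1}$ is $\mathcal J^\top\nabla L$, and its Hessian is

$$\mathcal J^\top(\nabla^2L)\mathcal J+\sum_i(\partial_iL)\,\nabla^2(\Phi^{-1})_i.$$

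Thus $\Phi(x)$ is $\mathrm{poly}(n)\,\varepsilon$-stable for $R(p)+\|e\|^2$. This proves part 2. ∎

**Lemma A.4** *[Reaching a nearly stable point].* *Let $f$ be (2) or (3), let $|V|\le n$, and let $0<\varepsilon\le\frac12$. With probability at least $1-\delta$, perturbed gradient descent from $0$ returns an $\varepsilon$-stable point with $L(x)\le L(0)$ in $\mathrm{poly}(n,\frac1\varepsilon,\log\frac1\delta)$ steps.*

*Proof.* We use [20, Theorem 3] in the following form. Let $F\ge0$ be a function on $\mathbb R^k$ whose gradient and Hessian are both $\Lambda$-Lipschitz. Let $F(0)\le\Lambda$ and $\varepsilon'\le\Lambda$. Then, with probability at least $1-\delta$, Algorithm 2 of [20] started at $0$ returns a point with

$$\|\nabla F\|\le\varepsilon',\qquad \nabla^2F\succeq-\sqrt{\Lambda\varepsilon'}\,I,$$

in $O\big((\Lambda/\varepsilon')^2\log^4(k\Lambda^2/(\varepsilon'^2\delta))\big)$ steps.

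Take $F=\zeta\circ L$. Here $\zeta$ is smooth and nondecreasing, equals the identity up to $L(0)+2$, is constant beyond $L(0)+3$, and has its first three derivatives bounded by an absolute constant. By Lemma A.3 we can take $1\le\Lambda\le\mathrm{poly}(n)$. Put $\varepsilon'=\varepsilon^2/\Lambda$.

The gradient steps of that algorithm do not increase $F$. A perturbation has length at most $\varepsilon'/\Lambda$ and is made only where $\|\nabla F\|\le\varepsilon'$, so it raises $F$ by less than $1$. Before perturbing again, the algorithm either gets below the value at the last unperturbed point, or stops and returns that point. Hence all iterates satisfy $F\le L(0)+1$. Near such points $F=L$, so the run is a run on $L$. Its output satisfies $L\le L(0)$. ∎

### A.2 Proof of Theorem 3.2

The plan is as follows. The reduced loss of CONE splits into two terms. Nearly stable points of the first have exactly one leader, and those of the second color every neighborhood injectively. The passive coordinates are then values of rational functions whose poles list the edges. The constants $\theta_j$ allow each rational function to be recovered from its value.

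By (2), $R(a,q)=R_1(a)+R_2(q)$, where

$$R_1=\|a\|^2+\frac{(D-M)^2}{D},\qquad M=\sum_uN_u\,m(a_u),$$

$$R_2=\|q\|^2+\frac{(120S_6-U)^2}{D},\qquad U=\sum_v\Big[\sum_{u\in\mathcal N(v)}W(q_u)+\sum_{\{u,u'\}\subseteq\mathcal N(v)}\rho(q_u-q_{u'})\Big].$$

#### A.2.1 Breaking the Symmetry

**Lemma A.5** *[One leader].* *Let $a$ be $\frac1{100}$-stable for $R_1$. Then there is a node $o$ with $|a_o|>\frac12$ such that $|a_u|<\frac18$ for all $u\ne o$. Moreover, $M<D$ and $m(a_o)\ge0.46\sqrt{|V|}$.*

*Proof.* Put $\mu=(D-M)/D$ and $\gamma_u=1-\mu N_u(2+4a_u^2)$. Then

$$\partial_uR_1=2a_u\gamma_u,\qquad \nabla^2R_1=\operatorname{diag}(H_u)+\frac2D\nabla M\,\nabla M^\top,$$

where

$$H_u=2-2\mu N_u(2+12a_u^2)=2\gamma_u-(1-\gamma_u)\frac{8a_u^2}{1+2a_u^2}.$$

At most one node has $H_u<-\frac1{100}$. Otherwise, a unit vector supported on two such nodes and orthogonal to $\nabla M$ would violate the Hessian bound.

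Call $u$ *large* if $|a_u|\ge\frac18$. For a large node the gradient bound gives $|\gamma_u|\le0.04$, so

$$H_u\le0.08-0.96\cdot\tfrac4{33}<-\tfrac1{100}.$$

Thus at most one node is large. The other nodes have $m(a_u)<\frac1{60}$, so together they contribute at most $D/60$ to $M$. If no node were large, we would have $\mu\ge\frac{59}{60}$ and $H_u<-1$ for all $u$. This is impossible because $|V|\ge2$.

So exactly one node $o$ is large. From $|\gamma_o|\le0.04$ we get $0<\mu\le0.52$. Hence $M<D$ and

$$N_o\,m(a_o)\ge\big(0.48-\tfrac1{60}\big)D\ge0.46D.$$

Since $N_o\le\sqrt D$ and $D\ge|V|\ge2$, it follows that $m(a_o)\ge0.46\sqrt{|V|}>m(\frac12)$. ∎

**Lemma A.6** *[Distinct colors].* *Let $q$ be $\frac1{100}$-stable for $R_2$. Then:*

1. *$|q_u-j|>1/(4(1+j^2))$ for every node $u$ and every integer $j$;*
2. *$|q_u-q_{u'}|>2$ whenever $u\ne u'$ have a common neighbor.*

*The set of such $q$ is bounded.*

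*Proof.* The function $U$ is convex and nonnegative, with $U(0)=0$. The slope bounds on $\rho$ and $W$ give $|\partial_uU|\le3\sum_{v\in\mathcal N(u)}N_v$. By Cauchy–Schwarz and the inequality $N_uN_v^2\le\frac13N_u^3+\frac23N_v^3$,

$$\|\nabla U\|^2\le9\sum_u\sum_{v\in\mathcal N(u)}N_uN_v^2\le9S_4.$$

Put $\nu=(120S_6-U)/D$, so that $q=\nu\nabla U+\frac12\nabla R_2$. Convexity gives

$$U\le q\cdot\nabla U\le\nu\|\nabla U\|^2+\|\nabla U\|.$$

Since $\|\nabla U\|\le3S_6$, we obtain

$$120S_6=\nu D+U\le\nu\big(D+\|\nabla U\|^2\big)+3S_6.$$

Now $D\le S_4$, and $S_4^2\le DS_6$ by Cauchy–Schwarz. Therefore

$$\nu\ge11.7\,S_6/S_4\ge11.7\,S_4/D.$$

Also $\nu\le120S_6/D$, so $q$ is bounded.

If either conclusion failed at $u$, then $\partial_u^2U\ge1$, because $\chi=1$ on $[-2,2]$. This would give

$$\partial_u^2R_2=2+\frac{2(\partial_uU)^2}{D}-2\nu\,\partial_u^2U\le(2+18-23.4)\frac{S_4}{D}<-1,$$

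contradicting the Hessian bound. ∎

Call $(a,q)$ *valid* if $\lambda(a)$ is the indicator of one node $o$, and the *colors* $r(q_u)$ are integers that are distinct within each neighborhood. The conclusions of the two lemmas imply validity, with $r(q_u)=\lfloor q_u\rfloor$.

At a valid point each $\ell_u$ is a positive integer, and it is odd exactly when $u=o$. It determines the type and the color of $u$, because $j\mapsto(3j+1)^2$ is injective on $\mathbb Z$.

#### A.2.2 Storing the Graph

An integer polynomial in $T_1,\dots,T_6$ has *size at most $k$* if its total degree is at most $k$ and its coefficients are at most $2^k$ in absolute value.

**Lemma A.7** *[Independence of the constants].* *There is a constant $C$ such that, for $k\ge2$, every nonzero $A$ of size at most $k$ satisfies $|A(\theta)|\ge2^{-k^C}$. In particular, $\theta_1,\dots,\theta_6$ are algebraically independent.*

*Proof.* Take the least $i$ with $E_i\ge20k$. Then $E_i\le400k^2$. Let $\theta'$ be obtained from $\theta$ by dropping all terms of index greater than $i+5$. Its six entries have 2-adic valuations $-E_i,\dots,-E_{i+5}$, in some order.

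For $l\ge i$ we have $E_{l+1}=E_l^2\ge20kE_l$. So distinct monomials of degree at most $k$ have, at $\theta'$, valuations that are distinct multiples of $E_i$. The nonzero coefficients of $A$ have valuations in $[0,k]$. Hence the terms of $A(\theta')$ have distinct valuations, and $A(\theta')\ne0$. Clearing denominators gives $|A(\theta')|\ge2^{-kE_{i+5}}$.

On $[0,1]^6$, the polynomial $A$ is $2^{8k}$-Lipschitz for the maximum norm. Therefore

$$|A(\theta)-A(\theta')|\le2^{8k+1-E_{i+6}}\le\tfrac12\,2^{-kE_{i+5}}.$$

The lemma follows because $E_{i+5}\le(400k^2)^{32}$. ∎

We may thus identify the subfield $\mathbb Q(\theta)$ of $\mathbb R$ with $\mathbb Q(T_1,\dots,T_6)$.

**Lemma A.8** *[Reconstruction].* *Let $(a,q)$ be valid, and suppose that the passive residuals vanish. Then for every node $v$ we have $h_v>0$ and $b_v=m(a_o)h_v$. The triple $(r(q_v),y_v,w_v)$ determines $(G,v)$ up to isomorphism.*

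*Proof.* The equation for $h$ gives $\hat h=\mathbf 1_o+\theta_1P\hat h$. Hence

$$\hat h_u=\sum_{k\ge0}\theta_1^k(P^k)_{uo}>0, \tag{5}$$

and $h=P\hat h>0$. The equation for $b$ is that for $h$ with its source term multiplied by $m(a_o)$. This proves the first claim.

The equations for $h,c,y,w$ are successively linear over $\mathbb Q(\theta)$, so their solutions are rational functions of $\theta$. By Cramer's rule, the same rational functions give the unique solutions when $\theta$ is replaced by any $T\in(0,\frac12)^6$. In particular,

$$\hat c=(I-T_4\Omega)^{-1}\ell,$$

where $\Omega$ is the stochastic matrix whose row $v$ is supported on $\mathcal N(v)$ and is proportional there to $T_3+\hat h_u^2T_2^{\ell_u}$. Define the *name* of $u$ by

$$\iota_u=\hat c_u^2\in\mathbb F:=\mathbb Q(T_1,\dots,T_4).$$

Setting $T_4=0$ in $\iota_u$ gives $\ell_u^2$. So the name of a node determines its type and its color.

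*The names are distinct.* Let $\pi(v)$ be the node with the smallest $\ell$ among those neighbors of $v$ that are closest to $o$. It is unique by validity. By (5), as $T_1\to0$, $\hat h_u$ is asymptotic to a positive multiple of $T_1^{\operatorname{dist}(u,o)}$.

Let $T_3\to0$, then $T_1\to0$, and then $T_2\to0$. Row $v$ of $\Omega$ tends to the indicator of $\pi(v)$. Hence

$$\hat c_v\longrightarrow\sum_{k\ge0}T_4^k\,\ell_{\pi^k(v)}.$$

Suppose that $\iota_v=\iota_{v'}$. Since $\hat c$ is positive, $\hat c_v=\hat c_{v'}$, and so $\ell_{\pi^k(v)}=\ell_{\pi^k(v')}$ for all $k$. Iterating $\pi$ leads to $o$, the only node with odd $\ell$. Thus $\pi^k(v)=\pi^k(v')=o$ for some $k$.

If $\pi^j(v)=\pi^j(v')$ with $j\ge1$, then $\pi^{j-1}(v)$ and $\pi^{j-1}(v')$ have a common neighbor and the same color. They therefore coincide. Descending from $j=k$ gives $v=v'$.

*The poles list the edges.* The matrix $\Gamma=(I-P/2)^{-1}P$ has positive rational entries, because $G$ is connected. The last two equations of (2) give

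$$y_v=\frac1{N_v}\sum_{u\in\mathcal N(v)}\frac1{T_5+\iota_u},\qquad w_v=\sum_u\sum_{u'\in\mathcal N(u)}\frac{\Gamma_{vu}/N_u}{(T_6+\iota_u)(T_5+\iota_{u'})}. \tag{6}$$

The functions $1/((T_6+\iota)(T_5+\iota'))$ with $\iota,\iota'\in\mathbb F$ are linearly independent over $\mathbb F$, by uniqueness of partial fractions in each variable. So $w_v$ determines the set of pairs $(\iota_u,\iota_{u'})$ with $uu'\in\mathcal E$. This is a copy of $G$, with its types and colors.

Any pole of $y_v$ in $T_5$ names a neighbor $u$ of $v$. The root $v$ is then the only neighbor of $u$ with color $r(q_v)$. ∎

#### A.2.3 Proof of Theorem 3.2

*Proof.* By Lemma A.2, the minimum of $L$ exists. At a stable point, the passive residuals vanish, and $a$ and $q$ are stable for $R_1$ and $R_2$. Lemmas A.5 and A.6 show that $(a,q)$ is valid. Lemma A.8 now gives completeness.

For an isomorphism class $\mathcal R$ of rooted graphs, with representative $(G,v)$, put

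$$Z_{\mathcal R}=\{x_v: x\text{ is stable for }L_G\}.$$

The stable points of $R$ form a closed set, which is bounded by Lemmas A.5 and A.6. By Lemma A.2, $Z_{\mathcal R}$ is therefore the product of a compact set with the $(s,t)$-plane, so it is closed.

These sets lie in $\mathbb H=\{h>0\}$, and they are pairwise disjoint by completeness. On $Z_{\mathcal R}$ we have

$$b/h=m(a_o)\ge0.46\sqrt{|V|}.$$

The function $b/h$ is locally bounded on $\mathbb H$, and there are finitely many rooted graphs of each size. So the family $(Z_{\mathcal R})$ is locally finite in $\mathbb H$.

It follows that the sets $\mathbb H\setminus\bigcup_{\mathcal R'\ne\mathcal R}Z_{\mathcal R'}$ form an open cover of $\mathbb H$. Let $(\psi_{\mathcal R})$ be a smooth partition of unity subordinate to this cover. Then $\psi_{\mathcal R}=1$ on $Z_{\mathcal R}$, and

$$\mathrm{out}_\tau=\sum_{\mathcal R}\tau(\mathcal R)\,\psi_{\mathcal R}$$

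is the required readout. ∎

### A.3 Efficient Optimization and Decoding: Proof of Theorem 3.3

We first show that polynomially many digits suffice in Lemma A.8. We then show that gradient descent produces those digits.

**Lemma A.9** *[Decoding from digits].* *In Lemma A.8, suppose that $|V|\le n$ and $\|q\|\le\mathrm{poly}(n)$. Then $(G,v)$ can be computed in time $\mathrm{poly}(n)$ from $r(q_v)$ and $\mathrm{poly}(n)$ binary digits of $y_v$ and $w_v$.*

*Proof.* All $\ell_u$ are at most $\mathrm{poly}(n)$. Clear denominators and apply Cramer's rule in the four stages $h,c,y,w$. Each stage multiplies the degrees and the coefficient lengths by at most $\mathrm{poly}(n)$. So each $X\in\{y_v,w_v\}$ equals $A(\theta)/B(\theta)$, where $A$ and $B\ne0$ have size at most $k=\mathrm{poly}(n)$.

Let $\mathbf u\in\mathbb R^g$, with $g=2\binom{k+6}6$, list the values at $\theta$ of all monomials of degree at most $k$, followed by these values multiplied by $-X$. Fix a precision parameter $\varpi$. From the digits of $X$ and $\theta$, compute $\tilde{\mathbf u}\in\mathbb Z^g$ with

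$$\|\tilde{\mathbf u}-2^{\varpi}\mathbf u\|_\infty\le1.$$

In the lattice $\{(\mathbf z,\mathbf z\cdot\tilde{\mathbf u}):\mathbf z\in\mathbb Z^g\}$, the coefficients of $(A,B)$ give a nonzero vector of length at most $g2^{k+1}$.

The LLL algorithm [24] finds, in polynomial time, a nonzero lattice vector at most $2^g$ times as long as the shortest one. This vector gives a pair $(A',B')\ne(0,0)$ with coefficients at most $Y=g2^{g+k+1}$ in absolute value, and

$$|A'(\theta)-XB'(\theta)|\le(g+1)Y2^{-\varpi}.$$

The polynomial $A'B-AB'$ has size $\mathrm{poly}(k)$, independently of $\varpi$. Its absolute value at $\theta$ is at most $2^{\mathrm{poly}(k)-\varpi}$. For a large enough $\varpi=\mathrm{poly}(k)$, Lemma A.7 forces it to vanish identically. Hence $B'\ne0$ and $A'/B'=A/B$.

We now know both rational functions in (6). Integer polynomials in a fixed number of variables can be factored in polynomial time [25]. Factoring reduces the fractions and yields the poles, and hence all the names. To test whether $uu'$ is an edge, multiply $w_v$ by $(T_6+\iota_u)(T_5+\iota_{u'})$, cancel, and substitute $T_6=-\iota_u$ and $T_5=-\iota_{u'}$. The result is nonzero exactly for edges. The types and the root are found as in Lemma A.8. ∎

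*Proof of Theorem 3.3.* Use Lemma A.4 to find an $\varepsilon$-stable point $x^0$ with $L(x^0)\le L(0)$. The tolerance $\varepsilon=1/\mathrm{poly}(n)$ is fixed below. It will be small enough that Lemmas A.5 and A.6 apply, by Lemma A.3. Also $\|q\|^2\le L(0)\le\mathrm{poly}(n)$.

We claim that there is $\Lambda=\mathrm{poly}(n)\ge1$, independent of $\varepsilon$, such that the following hold on the ball $\mathcal B$ of radius $1/\Lambda$ about $x^0$.

1. The second and third derivatives of $L$ have norm at most $\Lambda$.
2. The vectors $\lambda(a)$ and $r(q)=\lfloor q\rfloor$ are constant, and each $q_u$ is at distance at least $1/\Lambda$ from $\mathbb Z$.
3. The loss splits as $L=L_1(a,q,s,t,b)+L_2(h,c,y,w)$, where $L_2$ is the sum of the squared residuals of $h,c,y,w$. Moreover, $\|\nabla L_2\|^2\ge2L_2/\Lambda$.

Property 1 is Lemma A.3. Property 2 follows from the margins in Lemmas A.5 and A.6. The splitting holds because $f^h,f^c,f^y,f^w$ depend on $(a,q)$ only through $\lambda(a)$ and $r(q)$, while the other components do not involve $h,c,y,w$. Finally, the Jacobian of the four residuals with respect to $(h,c,y,w)$ is block triangular. Its entries, and the inverses of its four diagonal blocks, are polynomially bounded. So its inverse is polynomially bounded, which gives the inequality.

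Now take plain steps $x^{i+1}=x^i-\nabla L(x^i)/\Lambda$. While the iterates stay in $\mathcal B$, each step lowers $L_2$ by at least

$$\|\nabla L_2\|^2/(2\Lambda)\ge L_2/\Lambda^2.$$

By the bounds on $\Phi^{-1}$, the point $(h,c,y,w)$ is within $\mathrm{poly}(n)\sqrt{L_2}$ of the exact solution in Lemma A.8. So some number $i_*=\mathrm{poly}(n)$ of steps, independent of $\varepsilon$, gives the accuracy that Lemma A.9 needs. By property 2, the color of $v$ can be read from the digits of $q_v$.

It remains to keep these $i_*$ steps inside $\mathcal B$. Choose $\varepsilon\le1/(4i_*^2)$. We show by induction that

$$\|\nabla L(x^i)\|\le(1+1/i_*)^i\,\varepsilon\le3\varepsilon\qquad(0\le i\le i_*).$$

Suppose this holds up to some $i<i_*$. Then $x^0,\dots,x^{i+1}$ lie within $3\varepsilon i_*/\Lambda\le1/\Lambda$ of $x^0$. On that smaller ball, property 1 gives

$$-4\varepsilon i_*I\preceq\nabla^2L\preceq\Lambda I.$$

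We have $\nabla L(x^{i+1})=(I-\bar H/\Lambda)\nabla L(x^i)$, where $\bar H$ is the mean Hessian along the step. The norm of $I-\bar H/\Lambda$ is at most $1+4\varepsilon i_*\le1+1/i_*$. This completes the induction and the proof. ∎

### A.4 The Sine Network: Proof of Theorem 3.4

Here the pooling coordinates make all nodes repel one another on a circle. The passive coordinates then store Fourier coefficients of the edge set.

*Proof.* Let $x$ be stable, or $\varepsilon$-stable with $L(x)\le L(0)$. By Lemmas A.2 and A.3, a small enough $\varepsilon=1/\mathrm{poly}(n)$ ensures that $\nabla^2R(q)\succeq-I$, and that $\|e\|$ is below any prescribed inverse polynomial.

*Step 1: the nodes are separated.* We use the Fejér kernel

$$F_J(t)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{\mathrm ijt}=\frac{\sin^2(Jt/2)}{J\sin^2(t/2)}\ge0.$$

The reduced loss of (3) is

$$R(q)=\|q\|^2+\frac1D\sum_{u,u'}N_uN_{u'}\sum_{j=1}^{J-1}\alpha_j^2\cos\big(j(q_u-q_{u'})\big).$$

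By the choice of $\alpha_j$,

$$\partial_u^2R=2+\frac{2n^3N_u}{D}\sum_{u'\ne u}N_{u'}\big(1-F_J(q_u-q_{u'})\big).$$

Put $\eta=\pi/J$. For $|t|\le\eta$ we have $F_J(t)\ge4J/\pi^2\ge1.6n^2$. Suppose that some other node lies within $\eta$ of $q_u$ modulo $2\pi$. Then the sum is at most $n^2-1.6n^2\le-2.4$. Since $D\le n^3$, this gives $\partial_u^2R\le-2.8$, a contradiction. So the points $q_u$ are more than $\eta$ apart on the circle $\mathbb R/2\pi\mathbb Z$.

*Step 2: each node holds Fourier coefficients of the edges.* Let

$$\Gamma=(1-\beta)(I-\beta P)^{-1}P,\qquad m_0=\frac1{2|\mathcal E|}\ge n^{-2}.$$

The matrix $\Gamma$ is stochastic. Take eigenvectors $\phi_i$ of $P$ that are orthonormal for the weights $N_u$, with eigenvalues $\lambda_i$. Then

$$\frac{\Gamma_{vu}}{N_u}=\sum_i\frac{(1-\beta)\lambda_i}{1-\beta\lambda_i}\,\phi_i(v)\phi_i(u),\qquad \sum_i\phi_i(u)^2=\frac1{N_u}\le1.$$

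The constant eigenvector contributes $m_0$. By (4), all other eigenvalues lie in $[-1,1-n^{-3}]$. Hence

$$|\Gamma_{vu}/N_u-m_0|\le(1-\beta)n^3\le m_0/100.$$

The function $\operatorname{Sin}$ is $1$-Lipschitz, and $|\xi^{-1}\operatorname{Sin}(\xi y)-y|\le\xi^2$ for $|y|\le1$. Solving the passive equations of (3) therefore shows that the coordinate $w_{kjl}$ of $x_v$ differs from

$$\sum_{u:\,\kappa_u=k}\ \sum_{u'\in\mathcal N(u)}\frac{\Gamma_{vu}}{N_u}\,e^{\mathrm ijq_u+\mathrm ilq_{u'}} \tag{7}$$

by at most $\xi^2+\big(\xi^{-1}+(1-\beta)^{-1}\big)\|e\|$. We have $\xi^2\le m_0/100$. So we can choose $\varepsilon$ such that the decoder knows every number (7) to within $m_0/20$, and $q_v$ to within $\eta/8$.

*Step 3: decoding.* Put $\Psi=F_{J'}/J'$ and

$$I_k(t,t')=\sum_{u:\,\kappa_u=k}\ \sum_{u'\in\mathcal N(u)}\frac{\Gamma_{vu}}{N_u}\,\Psi(t-q_u)\,\Psi(t'-q_{u'}).$$

The Fourier coefficients of $\Psi$ are nonnegative and sum to one. So the decoder can evaluate $I_k$ from (7), with error at most $m_0/10$ including rounding. Call the points $(q_u,q_{u'})$ in this sum the *$k$-atoms*.

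We have $0\le\Psi\le1$, $\Psi(0)=1$ and $|\Psi'|\le J'$. Also $\Psi(t)\le(\eta/(100t))^2$ for $0<|t|\le\pi$. By Step 1, the nodes at distance at least $\eta/8$ from a point $t$ contribute at most

$$2\cdot10^{-4}\sum_{i\ge0}\big(i+\tfrac18\big)^{-2}<0.014$$

to $\sum_u\Psi(t-q_u)$. At most one node is closer, so the whole sum is at most $1.014$. On a product grid of mesh at most $1/(10J')$, we obtain three estimates:

- $I_k\le1.04\,m_0$ everywhere;
- $I_k\ge0.89\,m_0$ at a grid point nearest to any $k$-atom;
- $I_k\le0.03\,m_0$ at every point that is not within $\eta/8$ of a $k$-atom in both coordinates.

The decoder evaluates all $I_k$ on such a grid of polynomial size. It marks the triples $(k,t,t')$ whose computed value is at least half of the largest computed value. This threshold lies between $0.39m_0$ and $0.57m_0$. So each $k$-atom produces a marked triple, and each marked triple $(k,t,t')$ is within $\eta/8$ of a $k$-atom in both coordinates.

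Consider the angles that occur in marked triples. Two of them are at most $\eta/4$ apart if they come from the same node, and more than $3\eta/4$ apart otherwise. Grouping them recovers the nodes. The marked triples give the edges, and the index $k$ gives the type of the first endpoint. The root is the group nearest to the given approximation of $q_v$.

This proves the decoding claim. Together with the existence of minimizers in Lemma A.2, it gives completeness. Lemma A.4 gives the bound on the number of gradient steps. ∎
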